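# Private and Robust Linear Regression at the Cost of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a differentially private algorithm for linear regression that has near-optimal sample complexity and, up to logarithms, the computational cost of non-private least squares. For covariates with condition number $\kappa$, it makes $\tilde O(\sqrt\kappa)$ passes over the data and stores $\tilde O(d)$ numbers, while $\kappa$ enters its sample size only through logarithms. A preconditioned variant runs in time $\tilde O(nd+d^\omega)$. The algorithm tolerates adaptive corruption of a small fraction of the labels. With a factor $p^{-1/2}$ more passes, it also attains the near-optimal rate when an oblivious adversary corrupts all but a fraction $p$ of the labels. The main tool is a way to clip statistical leverage privately without forming a covariance matrix.

## 1 Introduction

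Consider $n$ samples from the model $y_i=x_i^\top w^*+z_i$, where $x_i\in\mathbb R^d$ has unknown covariance $\Sigma$ with condition number $\kappa$ and the noise has scale $\sigma$. The goal is an estimate with $\|\hat w-w^*\|_\Sigma\le\sigma\alpha$. Without privacy, about $d/\alpha^2$ samples suffice, and conjugate gradients finds the estimate with $\tilde O(\sqrt\kappa)$ passes and $O(d)$ memory. Under $(\varepsilon,\delta)$-differential privacy (DP), the optimal sample size is about $d/\alpha^2+d/(\varepsilon\alpha)$ [CWZ21, LKO22].

Known private algorithms give up one of these two benchmarks. The gradient method of Liu, Jain, Kong, Oh and Suggala [LJK+23] has cheap iterations and is robust to label corruption. However, it takes $\tilde O(\kappa)$ passes, and its privacy cost is $\sqrt\kappa\,d/(\varepsilon\alpha)$ samples. Brown et al. [BHH+24] remove $\kappa$ by forming and inverting the empirical covariance, at the price of $d/\varepsilon^2$ additional samples. They describe polynomial dependence on $\kappa$ as inherent to private first-order optimization. Anderson et al. [ABMT25] use semidefinite programming and $d^2/\alpha^2$ samples.

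We show that one algorithm meets both benchmarks.

**Theorem 1** (informal version of Theorem 3 and Corollary 3.1). *Algorithm 1 is $(\varepsilon,\delta)$-DP. In the sub-Weibull model of [LJK+23], with a fraction $\eta\le\alpha$ of the labels corrupted adaptively, it achieves error $\tilde O(\sigma\alpha)$ from*
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\varepsilon\alpha}+\frac{d\log(1/\delta)}{\varepsilon}\Big)$$
*samples. It uses $\tilde O(\sqrt\kappa)$ passes and $\tilde O(d)$ memory. A variant runs in time $\tilde O(nd+d^\omega)$ with high probability.*

The same algorithm handles far more corruption when the adversary does not see the covariates. Without privacy, regression is then possible even if almost every label is corrupted [SBRJ19, dNS21]. To our knowledge, the following is the first private guarantee in that regime.

**Theorem 2** (informal version of Theorem 3 with oblivious corruption). *Suppose the noise is independent of the covariates, a fraction $p$ of its entries are at most $\sigma$ in magnitude, and the rest are arbitrary. Suppose a further fraction $\eta\ll p$ of the labels is corrupted adaptively. For $n\ge\tilde O(d/p^2+d\log(1/\delta)/(\varepsilon p))$, Algorithm 1 makes $\tilde O(\sqrt{\kappa/p})$ passes and achieves*
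$$\|\hat w-w^*\|_\Sigma=\tilde O\bigg(\frac\sigma p\Big(\sqrt{\frac dn}+\frac{d\sqrt{\log(1/\delta)}}{\varepsilon n}+\eta\Big)\bigg).$$

**Contributions.** Relative to [LJK+23], we gain a factor $\sqrt\kappa$ in the privacy cost and another factor $\sqrt\kappa$ in the running time. Relative to [BHH+24], we remove the $1/\varepsilon^2$ term and the need for $d\times d$ matrices, and we add robustness. Each term in Theorem 2 is optimal up to logarithmic factors.

Section 2 gives the setting and Section 3 the algorithm and its guarantees. Section 4 presents the subroutines, and Section 5 outlines the analysis. Full proofs are in the appendix.

## 2 Problem formulation and background

A random vector $x$ is *$(K,a)$-sub-Weibull* if, for all $v\neq0$,
$$\mathbb E\exp\Big(\big(\langle v,x\rangle^2/(K^2\,\mathbb E\langle v,x\rangle^2)\big)^{1/(2a)}\Big)\le2.$$
We take $K\ge1$. The case $a=1/2$ is sub-Gaussian.

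**Assumption 1** (covariates). The $x_i$ are i.i.d., centered and $(K,a)$-sub-Weibull, with covariance $\mu I\preceq\Sigma\preceq LI$, and $\kappa=L/\mu$. The clean labels are $x_i^\top w^*+z_i$, where $\|w^*\|_\Sigma\le R\sigma$ and $R\ge1$.

**Assumption 2** (noise). One of the following holds.

- **(a)** The vector $(z_1,\dots,z_n)$ is independent of the covariates, and at least $pn$ of its entries satisfy $|z_i|\le\sigma$.
- **(b)** The pairs $(x_i,z_i)$ are i.i.d., $\mathbb E[x_iz_i]=0$, and $z_i$ is $(K,a)$-sub-Weibull with $\mathbb Ez_i^2=\sigma_0^2$. In this case we set $p=1$ and $\sigma=K\sigma_0\log^a(40n^2/\zeta)$, where $\zeta$ is the failure probability.

Case (b) is the model of [LJK+23], in which the noise may depend on the covariates.

**Assumption 3** (adaptive corruption). After seeing the whole sample, an adversary overwrites at most $\eta n$ labels.

The algorithm is given $K,a,\mu,L,R,p,\sigma$, along with $\varepsilon\in(0,1]$ and $\delta,\zeta\in(0,1/2)$. The assumptions are used for accuracy only. Privacy holds on every input.

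**Notations.** We write $\|v\|_M^2=v^\top Mv$. Constants $c,C,c_0,C_1,\dots$ depend only on $(K,a)$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,\kappa,R,1/p,1/\eta,1/\zeta$. In bounds on passes, time and memory it also hides powers of $\log(1/\delta)$. Matrix multiplication takes time $\tilde O(d^\omega)$. We count real arithmetic operations and assume exact Gaussian and Laplace samples.

**Background on DP.** Two distributions are *$(\varepsilon,\delta)$-close* if each assigns to every event at most $e^\varepsilon$ times the other's probability, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if replacing one record leaves its output distribution $(\varepsilon,\delta)$-close [DMNS06]. The parameters add under adaptive composition.

We call $S_0,S_1$ *zero-neighbors* if $S_0$ is obtained from $S_1$ by replacing one record with $(0,0)$. Any replacement consists of two such steps.

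### 2.1 Comparisons with the prior work

The table takes $p=\Theta(1)$, writes $\Lambda=\log(1/\delta)$, and omits other logarithms.

| Method | Samples | Time | Corruption |
|---|---|---|---|
| [LKO22] | $\frac d{\alpha^2}+\frac{d+\Lambda}{\varepsilon\alpha}$ | exponential | labels, covariates |
| [LJK+23] | $\frac d{\alpha^2}+\frac{\sqrt\kappa\,d\Lambda}{\varepsilon\alpha}$ | $nd\kappa$ | labels |
| [BHH+24] | $\frac d{\alpha^2}+\frac{d\sqrt\Lambda}{\varepsilon\alpha}+\frac{d\Lambda^2}{\varepsilon^2}$ | $nd^{\omega-1}+nd/\varepsilon$ | not addressed |
| [ABMT25] | $\frac{d^2}{\alpha^2}+\frac d{\varepsilon\alpha}+\frac\Lambda\varepsilon$ | polynomial | labels, covariates |
| This paper | $\frac d{\alpha^2}+\frac{d\sqrt\Lambda}{\varepsilon\alpha}+\frac{d\Lambda}\varepsilon$ | $\min\{nd\sqrt\kappa,\ nd+d^\omega\}$ | labels |

**Technical innovations.** The factor $\sqrt\kappa$ in [LJK+23] comes from clipping Euclidean norms and adding spherical noise. Noise shaped like the data avoids this factor, provided that no record has large leverage. The stable filters of [BHS23, BHH+24] enforce that condition by computing the inverse covariance. We enforce it with polylogarithmically many Gaussian vectors, each of which costs one linear solve.

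We then add data-shaped noise to a Huber objective. Objective perturbation normally requires a ridge penalty of order $\|x_i\|^2/\varepsilon$, which would bring $\kappa$ back. We use a much smaller penalty and test the curvature *after* solving. The test is cheap because only the distribution of its statistic has to be stable.

## 3 Fast, robust and DP linear regression

### 3.1 Algorithm

Let $\ell$ be the smoothed Huber loss defined by $\ell(0)=\ell'(0)=0$ and $\ell''(u)=\min\{1,(2-|u|)_+\}$. Its derivative $\psi=\ell'$ satisfies $|\psi|\le2$, and $\psi(u)=u$ for $|u|\le1$.

Let $c_0\le1$ be the constant of Lemma D.1, and let $C_1,C_2,C_3$ be large constants, chosen in that order. Set
$$B^2=K^2d\log^{2a}\frac{40dn^2}\zeta,\quad h=\frac{16B^2}n,\quad\gamma=c_0p,\quad\beta=\frac\gamma{24},\quad\lambda=\frac{\gamma n\mu}8,$$
$$J=\Big\lceil\log_2\frac{8\kappa}\gamma\Big\rceil,\quad T=\Big\lceil\log_2\frac{8Rn}{c_0}\Big\rceil,\quad r=\Big\lceil C_1\log\frac T\zeta\Big\rceil,\quad m=\Big\lceil C_1\log\frac{ndJT}{\delta\zeta}\Big\rceil.$$
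The residual thresholds, the noise levels and the minimum sample size are
$$\theta_t=\sigma\max\Big\{2,\frac{2^{3-t}R}{c_0}\Big\},\quad s_t=\frac{C_2r\sqrt{hm}}\varepsilon\min\{T,2^{T-t}\},\quad n_0=\frac{C_3B^2m}\varepsilon\Big(J+\frac{rT}p\Big).$$

> **Algorithm 1: Fast, robust and private linear regression**
>
> 1. If $n<n_0$, return $0$. Replace every record with $\|x_i\|^2>LB^2$ by $(0,0)$.
> 2. If $\mathrm{Test}(nLI+\sum_ix_ix_i^\top,\ 24nLI)$ rejects (Algorithm 3), return $0$.
> 3. Rescale the records with Algorithm 2. Let $A=\lambda I+\sum_ix_ix_i^\top$ and $w_0=0$.
> 4. For $t=0,\dots,T-1$, let
> $$F_t(v)=\sum_i\ell\Big(x_i^\top v+\frac{x_i^\top w_t-y_i}{\theta_t}\Big)+\frac\lambda2\|v\|^2,$$
> and make up to $r$ independent *attempts*:
>    - Draw $b\sim\mathcal N(0,s_t^2A)$ and let $\hat v=\arg\min_v F_t(v)-\langle b,v\rangle$.
>    - The attempt succeeds if $\mathrm{Test}(\beta A,\ \nabla^2F_t(\hat v)+\beta A)$ accepts and a fair coin shows heads.
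>
>    At the first success, set $w_{t+1}=w_t+\theta_t(\hat v+\nu_t)$ with $\nu_t\sim\mathcal N\big(0,\,I/(n^2L(d+r))\big)$. If no attempt succeeds, set $w_{t+1}=w_t$.
> 5. Return $\hat w=w_T$.

No matrix is ever formed. Every matrix used has the form $M=a_0I+\sum_ia_ix_ix_i^\top$ with nonnegative coefficients. One pass computes a product $Mv$. One pass also draws from $\mathcal N(0,M)$, as $\sqrt{a_0}\,\xi_0+\sum_i\sqrt{a_i}\,\xi_ix_i$ with a standard Gaussian vector $\xi_0$ and standard Gaussian scalars $\xi_i$.

Linear systems and minimizations are solved by a fixed number of steps of Nesterov's method, specified in Appendix E. The small noise $\nu_t$ hides the error of these solves.

### 3.2 Analysis

Write $\rho=\sqrt{(d+r)/n}+\eta\log^a(e/\eta)$.

**Theorem 3.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. On every input it makes $\tilde O(\sqrt{\kappa/p})$ passes, each taking time $\tilde O(nd)$, and it stores $\tilde O(d)$ numbers. Under Assumptions 1–3, if $n\ge n_0$ and $\rho\le cp$, then with probability at least $1-\zeta$,*
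$$\|\hat w-w^*\|_\Sigma\le\frac{C\sigma}p\bigg(\sqrt{\frac{d+r}n}+\eta\log^a\frac e\eta+\frac{rB\sqrt{m(d+r)}}{\varepsilon n}\bigg).$$

In particular, if $\eta\log^a(e/\eta)\le cp\alpha$ with $\alpha\le1$, then error $\sigma\alpha$ is achieved with
$$n=\tilde O\Big(\frac d{p^2\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\varepsilon p\alpha}+\frac{d\log(1/\delta)}{\varepsilon p}\Big).$$
The factors $\log\kappa$ and $\log R$ occur only in the last term, which does not involve $\alpha$. The other terms depend on $\kappa$ and $R$ only through iterated logarithms.

The privacy proof uses nothing about the solver except its accuracy, so a faster solver can be substituted.

**Corollary 3.1.** *A variant with $\tilde O(d^2)$ memory has the same privacy and accuracy guarantees. Under the hypotheses of Theorem 3, with probability at least $1-\zeta$, it makes $\tilde O(1/p)$ passes and runs in time $\tilde O(nd/p+d^\omega)$.*

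For constant $p$, the running time is therefore nearly linear whenever $n\ge d^{\omega-1}$ or $\kappa$ is polylogarithmic.

### 3.3 Lower bounds

**Error.** For $p\le1/4$, Gaussian noise with standard deviation $\sigma'=\sigma/(8p)$ satisfies Assumption 2(a) except with probability $e^{-\Omega(pn)}$. For such noise, three lower bounds on the error are known, each in the range where it is $O(\sigma')$:

- $\Omega(\sigma'\sqrt{d/n})$ from sampling, which is classical;
- $\Omega(\sigma'd/(\varepsilon n))$ from privacy, when $\delta\le n^{-1-\Omega(1)}$ [CWZ21];
- $\Omega(\sigma'\eta)$ from label corruption [LJK+23, Section 3.3].

These match the three terms of Theorem 3 up to logarithmic factors, including $\sqrt{\log(1/\delta)}$.

**Passes.** Fewer matrix-vector products would give a faster general linear solver. Let $M$ be a square matrix with condition number $\sqrt\kappa$, and let $u$ be a unit vector. Draw a standard Gaussian matrix $G$ and Gaussian noise $z$, and set $X=GM$ and $y=Gu+z$.

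This is a regression instance with $\Sigma=M^\top M$ and $\|\hat w-w^*\|_\Sigma=\|M\hat w-u\|$. Each product with $X$ or $X^\top$ costs one product with $M$ or $M^\top$. A regression method that used only $\kappa^{1/2-\Omega(1)}$ such products, even a non-private one, would thus beat conjugate gradients on the normal equations for arbitrary systems. Algorithm 1 uses only such products and the row norms of $X$.

## 4 Adaptive clipping for the leverage, and a private curvature test

**Clipping the leverage.** If $u\sim\mathcal N(0,A^{-1})$, then $\langle x,u\rangle^2$ estimates the leverage $x^\top A^{-1}x$. But $u$ is safe to reveal only if the leverages are already small. We resolve this circularity by starting from a large ridge and halving it repeatedly.

> **Algorithm 2: Leverage clipping**
>
> For $j=0,\dots,J-1$:
> 1. Let $A_j=2^{J-j}\lambda I+\sum_ix_ix_i^\top$. Draw $u_1,\dots,u_m\sim\mathcal N(0,A_j^{-1})$ independently.
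> 2. *Flag* each record with $\frac1m\sum_l\langle x_i,u_l\rangle^2>h/4$, and divide $(x_i,y_i)$ by $\sqrt2$ if it is flagged.

Call the $Jm$ Gaussian vectors the *sketch*. Given the sketch, the rescaling of a record depends on that record alone. Hence zero-neighbors remain zero-neighbors.

**Lemma 4.1.** *Let $h\le1$. Let $S_0,S_1$ be zero-neighbors with all $\|x_i\|^2\le LB^2$. There is a set $\mathcal U$ of sketches, with probability at least $1-2Je^{-m/64}$ under each dataset, on which:*

1. *the two densities of the sketch are within a factor $e^{Jmh}$;*
2. *the differing covariate $x$, after rescaling, satisfies $x^\top(\lambda I+\sum'_ix_ix_i^\top)^{-1}x\le h$, where $\sum'$ runs over the other rescaled records.*

*Also, if a dataset has $x_i^\top(\sum_{i'}x_{i'}x_{i'}^\top)^{-1}x_i\le h/8$ for all $i$, then no record is flagged, except with probability $nJe^{-m/8}$.*

**Testing the curvature.** The second subroutine compares two positive definite matrices using a few steps of the power method.

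> **Algorithm 3: $\mathrm{Test}(U,V)$**
>
> 1. Draw $g\sim\mathcal N(0,V)$ and a standard Laplace variable $Y$.
> 2. Compute $u=(V^{-1}U)^mV^{-1}g$ and $Q=u^\top Vu$.
> 3. Accept if $Qe^Y\le16^{-m}$.

**Lemma 4.2.**

1. *If $\lambda_{\max}(V^{-1}U)\le1/8$, the test rejects with probability at most $(d+1)2^{-m}$.*
2. *If $\lambda_{\max}(V^{-1}U)\ge1/2$, it accepts with probability at most $2\cdot2^{-m/2}$.*
3. *If $U\preceq U'\preceq e^\Delta U$ and $V\preceq V'\preceq e^\Delta V$, then $\mathrm{Test}(U,V)$ and $\mathrm{Test}(U',V')$ are $(2m\Delta,0)$-close.*

**Privacy of one attempt.** Regard an attempt as returning $\hat v$ on success and $\bot$ otherwise.

**Lemma 4.3.** *Fix $w_t$ and two zero-neighbors that satisfy conclusion 2 of Lemma 4.1. Suppose $h\le\beta/2$ and the noise level is $s\ge\sqrt{hm}$. Then the outputs of one attempt are $(\varepsilon_0,\delta_0)$-close, where*
$$\varepsilon_0=\frac{9hm}\beta+\frac{13\sqrt{hm}}s,\qquad\delta_0=4\cdot2^{-m/2}.$$

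## 5 Sketch of the main ideas in the analysis

Shrinking one record raises the leverage of others, which can start a cascade. In Algorithm 2 the matrix shrinks by at most a factor of two per round, however many records are flagged. A flagged record's outer product also shrinks by two, so its leverage cannot rise. An unflagged record has leverage at most $h/2$ with high probability, so it can afford to double. The leverage bound therefore persists on arbitrary inputs, and it makes the next round private.

For an attempt, we compare the densities of $\hat v$ under two datasets at the *same* point $v$. There the gradients differ by a bounded multiple of $x$ and the Hessians by at most $xx^\top$, whatever the labels are. The Gaussian factor of the density is stable because $x$ has small leverage. The Jacobian factor is stable wherever the Hessian dominates a multiple of $A$, and the test rejects all other points. This controls every successful outcome. The fair coin keeps the probability of $\bot$ at least one half, which makes that outcome stable too.

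On data from the model, nothing is clipped and the tests accept. The noise $b$ then has covariance about $s_t^2n\Sigma$, and the Hessian is at least $\gamma n\Sigma$. So the noise moves $\hat v$ by about $s_t\sqrt{d/n}/p$ in the $\Sigma$-norm, with no factor of $\kappa$. The condition number affects the solver's iteration count, but the solver's iterates are never released and use no privacy budget.

## 6 Discussion

Privacy and label robustness together cost only logarithmic factors in computation over least squares, at a near-optimal sample size.

Some gaps remain. Our sample size depends logarithmically on $\kappa$ and $R$, whereas that of [BHH+24] does not. We take the noise scale as an input, whereas [LJK+23] estimate it. Our factors of $\log(1/\delta)$ multiply $d$, unlike in [LKO22]. Finally, the accuracy guarantee does not cover corrupted covariates, for which there is evidence of computational barriers [ABCS26].

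## Appendix

### A Related work

**Private regression.** Adaptive clipping for private regression is developed in [VTJ22, LJK+23]. Recent work studies private Huber regression [CYZZ26] and accelerated methods for robust and private estimation [ML25].

**Privacy tools.** The privacy of data-shaped Gaussian noise under a leverage bound underlies [BBDS12, BHS23, BHH+24]. Objective perturbation and its change-of-variables analysis are due to [CMS11, KST12]. Masking the error of an inexact minimizer with extra noise appears in [INS+19]. Our test is a form of propose-test-release [DL09], applied at the randomized output. Retrying a private candidate is related to [LT19].

**Leverage scores.** Estimating leverage by random projection is due to [SS11]. Chains of decreasing ridge penalties appear in [LMP13, KLM+14], and reweighting to bound leverage appears in [CLM+15]. Recursive private preconditioning [KLSU19] also proceeds scale by scale, but it releases whole matrices and needs about $d^{3/2}$ samples.

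**Oblivious corruption.** The consistency of Huber regression when almost all labels are corrupted is from [TJSO14, dNS21]. Our accuracy proof follows that local strong convexity approach, combined with the small-ball method [KM15].

### B Preliminaries

We use the following standard facts.

- **Chi-square tails.** $\Pr(\chi^2_m\le3m/4)\le e^{-m/64}$ and $\Pr(\chi_m^2\ge2m)\le e^{-m/8}$. Also $\Pr(\chi^2_d>4(d+r))\le e^{-r}$.
- **Talagrand's inequality** [KR05]. Let $X_i$ be independent, and let $f$ range over a class with $|f|\le M$ and $\sum_i\mathrm{Var}f(X_i)\le W$. Then $Z=\sup_f|\sum_i(f(X_i)-\mathbb Ef(X_i))|$ is at most $C(\mathbb EZ+\sqrt{Wr}+Mr)$ with probability at least $1-e^{-r}$.
- **Nesterov's method** [Nes04]. Consider a smooth, strongly convex function with condition number at most $\chi$ and minimizer $\hat v$. Starting from $0$, $O(\sqrt\chi\log(\chi/\mathrm{tol}))$ gradient evaluations give a point within $\mathrm{tol}\cdot\|\hat v\|$ of $\hat v$.

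### C Proofs for Section 4

**Proof of Lemma 4.1.** Fix a sketch. Let $x^{(j)}$ be the differing covariate after applying the flagging rule for $j$ rounds. This is defined by the sketch, even if the sketch was drawn from $S_0$. Let $A_j^0$ be the round-$j$ matrix of $S_0$, for $0\le j\le J$. The corresponding matrix of $S_1$ is $A^0_j+x^{(j)}x^{(j)\top}$.

Put $\tau_j=x^{(j)\top}(A_j^0)^{-1}x^{(j)}$. Let $\mathcal U$ be the set of sketches for which $\tau_j\le h$ for all $j\le J$ and $\sum_l\langle x^{(j)},u_l\rangle^2\le2mh$ in every round. Conclusion 2 is the statement $\tau_J\le h$.

Since $2^J\lambda\ge nL$, we have $\tau_0\le B^2/n\le h$. Each summand of $A_j^0$, including the ridge, shrinks by at most a factor of two in a round. Hence $A^0_{j+1}\succeq A_j^0/2$. It follows that $\tau_{j+1}\le\tau_j$ if $x^{(j)}$ is flagged, and $\tau_{j+1}\le2\tau_j$ otherwise.

Condition on the earlier rounds and suppose $\tau_j\le h$. The variables $\langle x^{(j)},u_l\rangle$ are independent centered Gaussians. Their variance is $\tau_j$ under $S_0$ and $\tau_j/(1+\tau_j)$ under $S_1$.

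The bound $\tau_{j+1}\le h$ can fail only if $\tau_j>h/2$ and the record is not flagged. In that case both variances are at least $h/3$, so this has probability at most $e^{-m/64}$. The sum of squares exceeds $2mh$ with probability at most $e^{-m/8}$. A union bound over the rounds gives the probability of $\mathcal U$.

The conditional log density ratio in round $j$ is
$$\frac m2\log(1+\tau_j)-\frac12\sum_l\langle x^{(j)},u_l\rangle^2.$$
On $\mathcal U$ its absolute value is at most $mh$. Summing over the rounds proves conclusion 1.

For the last claim, as long as nothing has been flagged, each $\langle x_i,u_l\rangle$ has variance at most $h/8$. A flag then requires $\chi_m^2>2m$. Take a union bound over records and rounds. ∎

**Proof of Lemma 4.2.** We have $V^{1/2}u=(V^{-1/2}UV^{-1/2})^mV^{-1/2}g$, and $V^{-1/2}g$ is standard Gaussian. So $Q$ is distributed as $\sum_j\varrho_j^{2m}\xi_j^2$, where $\varrho_1\ge\dots\ge\varrho_d$ are the eigenvalues of $V^{-1}U$ and $\xi\sim\mathcal N(0,I)$.

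If $\varrho_1\le1/8$, rejection implies $\|\xi\|^2e^Y>4^m$. Then one of the two factors exceeds $2^m$, which has probability at most $(d+1)2^{-m}$.

If $\varrho_1\ge1/2$, acceptance implies $\xi_1^2e^Y\le4^{-m}$. Then one of the two factors is at most $2^{-m}$, which has probability at most $2^{-m/2}+2^{-m}$.

For part 3, the Courant–Fischer theorem gives $e^{-\Delta}\le\varrho_j'/\varrho_j\le e^\Delta$ for every $j$. Using the same $\xi$ couples the two statistics so that $|\log Q-\log Q'|\le2m\Delta$. Shifting a standard Laplace variable by this amount changes every probability by at most a factor $e^{2m\Delta}$. ∎

**Proof of Lemma 4.3.** In this proof, the subscript $k\in\{0,1\}$ refers to the dataset $S_k$. Let $H_k=\nabla^2F_k$. For some scalar $o$,
$$F_1(v)=F_0(v)+\ell(x^\top v+o),\qquad A_1=A_0+xx^\top,\qquad\tau:=x^\top A_0^{-1}x\le h.$$
In particular, $xx^\top\preceq hA_0$.

*Step 1: the density ratio.* Each $F_k$ is $C^2$ and strongly convex, so $\nabla F_k$ is a diffeomorphism of $\mathbb R^d$. Since $\nabla F_k(\hat v)=b$, the density of $\hat v$ is
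$$f_k(v)=\frac{\det H_k(v)}{\sqrt{\det(2\pi s^2A_k)}}\exp\Big(-\frac{\|\nabla F_k(v)\|^2_{A_k^{-1}}}{2s^2}\Big).$$
Write $\psi$ and $\ell''$ for their values at $x^\top v+o$, and let $u(v)=x^\top A_0^{-1}\nabla F_0(v)$. The Sherman–Morrison formula and the matrix determinant lemma give
$$\log\frac{f_1(v)}{f_0(v)}=\log\big(1+\ell''\,x^\top H_0(v)^{-1}x\big)-\frac12\log(1+\tau)+\frac{u^2-2\psi u-\psi^2\tau}{2s^2(1+\tau)}.\tag{1}$$

*Step 2: the exceptional points.* Define
$$\mathcal G=\big\{v:\ |u(v)|\le s\sqrt{2hm}+2h\ \text{ and }\ H_0(v)\succeq(\beta/2)A_0\big\}.$$
Under $f_0$, we have $u\sim\mathcal N(0,s^2\tau)$. Under $f_1$, we have $u+\psi\tau=x^\top A_0^{-1}b\sim\mathcal N(0,s^2(\tau+\tau^2))$, and $|\psi\tau|\le2h$. So under either law, the first condition fails with probability at most $2e^{-m/2}$.

Suppose the second condition fails at $v$. We have $H_1\preceq H_0+hA_0$, $h\le\beta/2$ and $A_0\preceq A_1$. Therefore $H_k(v)\not\succeq\beta A_k$ for both values of $k$. The largest eigenvalue of $(H_k+\beta A_k)^{-1}\beta A_k$ then exceeds $1/2$, and the test accepts with probability at most $2\cdot2^{-m/2}$.

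Under either dataset, success with $\hat v\notin\mathcal G$ thus has probability at most $\delta_0$.

*Step 3: successful outputs.* On $\mathcal G$, the three terms of (1) have absolute values at most
$$\frac{2h}\beta,\qquad\frac h2,\qquad 2hm+\frac{3\sqrt{hm}}s+\frac{10h}{s^2}\le2hm+\frac{13\sqrt{hm}}s.$$
At a fixed $v$, the test matrices $U_k=\beta A_k$ and $V_k=H_k(v)+\beta A_k$ satisfy
$$U_0\preceq U_1\preceq(1+h)U_0,\qquad V_0\preceq V_1\preceq V_0+2xx^\top\preceq(1+2h/\beta)V_0.$$
By Lemma 4.2, the acceptance probabilities at $v$ are within a factor $e^{4mh/\beta}$.

Let $\pi_k(E)$ be the probability of succeeding with $\hat v\in E$. Adding the bounds above gives, for every $E\subseteq\mathbb R^d$ and both $k$,
$$\pi_k(E)\le e^{\varepsilon_0}\pi_{1-k}(E)+\delta_0.\tag{2}$$

*Step 4: events containing $\bot$.* Such an event has probability $1-\pi_k(E)$ for some $E\subseteq\mathbb R^d$. Put $\pi=\pi_{1-k}(E)$. The fair coin ensures $\pi\le1/2$. Applying (2) with the datasets exchanged,
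$$1-\pi_k(E)\le(1-\pi)+(1-e^{-\varepsilon_0})\pi+\delta_0\le e^{\varepsilon_0}(1-\pi)+\delta_0.\qquad∎$$

### D Resilience of the sample

Write $\tilde x_i=\Sigma^{-1/2}x_i$.

**Lemma D.1.** *There is a constant $c_0\in(0,1]$, depending only on $(K,a)$, with the following property. Under the hypotheses of Theorem 3, with probability at least $1-\zeta/2$:*

- **(R1)** *$\|\tilde x_i\|\le B$ for all $i$, and $\frac n2\Sigma\preceq\sum_ix_ix_i^\top\preceq2n\Sigma$.*
- **(R2)** *For every $u$ with $\|u\|_\Sigma\le c_0$,*
$$\sum_i\mathbf 1\{|y_i-x_i^\top w^*|\le\sigma,\ |x_i^\top u|\le1/2\}\,x_ix_i^\top\succeq\gamma n\Sigma.$$
- **(R3)** *For every $t<T$, $\ \big\|\sum_i\psi\big((x_i^\top w^*-y_i)/\theta_t\big)\tilde x_i\big\|\le Cn\rho$.*

*Proof.* For a unit vector $v$, Assumption 1 gives $\Pr(|\langle v,\tilde x_i\rangle|>Ks^a)\le2e^{-s}$ for all $s>0$. Hence $\mathbb E\langle v,\tilde x_i\rangle^4\le M_4$ for a constant $M_4$.

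Let $\mathcal E_i$ be the event that $\|\tilde x_i\|\le B$ and, in case (b), also $|z_i|\le\sigma$. A union bound over coordinates gives $\Pr(\mathcal E_i^c)\le\zeta/(10n^2)$. So all the $\mathcal E_i$ hold except with probability $\zeta/10$, and we may multiply each summand by $\mathbf 1_{\mathcal E_i}$.

*(R1).* By Cauchy–Schwarz, the second moment matrix of $\tilde x_i\mathbf 1_{\mathcal E_i}$ lies between $(1-\sqrt{M_4}/n)I$ and $I$. The matrix Chernoff bound [Tro12] then gives (R1), since $n\ge CB^2\log(d/\zeta)$.

*(R2).* By the Paley–Zygmund inequality, $\Pr(|\langle v,\tilde x_i\rangle|\ge1/2)\ge4q$ for unit $v$, where $q=9/(64M_4)$. Set $c_0=q/4$. By Chebyshev's inequality, $\Pr(|x_i^\top u|>1/2)\le4c_0^2\le q$. So every set
$$\{x:\ |\langle v,\Sigma^{-1/2}x\rangle|\ge1/2,\ |x^\top u|\le1/2\}$$
has probability at least $3q$. These sets form a class of VC dimension $O(d)$.

Let $I=\{i:|z_i|\le\sigma\}$ in case (a), and $I=[n]$ in case (b). The set $I$ is independent of the covariates, and $|I|\ge pn\ge C(d+r)$. By uniform convergence for VC classes, each set above contains at least $2qpn$ covariates indexed by $I$, except with probability $e^{-r}$. At most $\eta n\le qpn$ of their labels are overwritten. Each remaining record contributes at least $1/4$ to the whitened quadratic form in direction $v$. This proves (R2) with $\gamma=qp/4$.

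*(R3).* First consider the clean labels, and let $Z_i=\psi(-z_i/\theta_t)\tilde x_i\mathbf 1_{\mathcal E_i}$. In case (a), condition on the noise. Then $\mathbb E\tilde x_i=0$ gives $\|\mathbb EZ_i\|\le2\Pr(\mathcal E_i^c)^{1/2}$. In case (b), $Z_i=-(z_i/\theta_t)\tilde x_i\mathbf 1_{\mathcal E_i}$. Then $\mathbb E[z_i\tilde x_i]=0$ and Hölder's inequality give $\|\mathbb EZ_i\|\le C\Pr(\mathcal E_i^c)^{1/4}$. In both cases $\|\mathbb EZ_i\|\le C/\sqrt n$.

The $Z_i$ are independent, have norm at most $2B$, and have second moment at most $4$ in every unit direction. Hence $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|\le2\sqrt{nd}$. By Talagrand's inequality and $n\ge B^2r$,
$$\Big\|\sum_iZ_i\Big\|\le C\sqrt{n(d+r)}$$
for all $t<T$, except with probability $Te^{-r}$.

Now suppose $\eta>0$ and the labels in a set $O$ of size at most $\eta n$ are overwritten. Let $M=K\log^a(2/\eta^2)$. In a unit direction $v$, the sum in (R3) changes by at most
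$$4\sum_{i\in O}|\langle v,\tilde x_i\rangle|\le4\eta nM+4\sum_{i=1}^n\big(|\langle v,\tilde x_i\mathbf 1_{\mathcal E_i}\rangle|-M\big)_+.$$
Each summand on the right has mean at most $\Pr(|\langle v,\tilde x_i\rangle|>M)^{1/2}\le\eta$. The function $(|\cdot|-M)_+$ is 1-Lipschitz and vanishes at $0$. Symmetrization and contraction therefore bound the expected supremum over $v$ of the centered sum by $C\sqrt{nd}$. Talagrand's inequality bounds that supremum by $C\sqrt{n(d+r)}$, except with probability $e^{-r}$. This proves (R3).

For large $C_1$ and $C_3$, the failure probabilities sum to at most $\zeta/2$. ∎

### E Inexact solves

Call Algorithm 1 with exact solves the *ideal* algorithm. The *implemented* algorithm solves each problem by $C\sqrt{\kappa/p}\;m\log(n\kappa)$ steps of Nesterov's method from $0$. The strong convexity parameter is the current ridge $\lambda'\ge\lambda$, and the smoothness parameter is $2(\lambda'+12nL)$. A sample from $\mathcal N(0,A_j^{-1})$ is computed as $A_j^{-1}g$ with $g\sim\mathcal N(0,A_j)$.

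**Lemma E.1.** *On every input, the two algorithms can be coupled so that they make the same decisions and produce the same iterates $w_t$, except with probability $4\cdot2^{-m/2}$. The implemented algorithm meets the resource bounds of Theorem 3.*

*Proof.* Assume $n\ge n_0$, and rescale so that $L=1$. The quantities $d,B,m,r,T,J,1/p,1/\varepsilon$ are then all at most $n$. Let $P$ denote a quantity bounded by a fixed power of $n\kappa$, which may change from line to line. Give the two algorithms the same random draws, except for the $\nu_t$.

Step 2 needs no approximate solve, because its second matrix is a multiple of $I$. If $\sum_ix_ix_i^\top\not\preceq12nI$, then both algorithms return $0$ except with probability $2\cdot2^{-m/2}$.

Otherwise the solver's parameters are valid for every later problem, because rescaling only shrinks records and $0\le\ell''\le1$. The ratio of the two parameters is $O(n/\lambda)=O(\kappa/p)$. So every solve has relative error at most $\mathrm{tol}=(n\kappa)^{-C'm}$, where $C'$ is as large as we wish.

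Except with probability $2^{-m}$, all of the $n^{O(1)}$ standard Gaussian scalars drawn have magnitude at most $m$. The exact vectors $u_l$ and $\hat v$ then have norm at most $P$. For $\hat v$ this follows from $\|\hat v\|\le\|b-\nabla F_t(0)\|/\lambda$ and $|\psi|\le2$, so it holds for arbitrary labels.

Suppose the two runs have agreed so far. They can separate in three ways.

- *A flag.* The two statistics differ by at most $P\cdot\mathrm{tol}$. For a nonzero covariate, the exact statistic is a multiple of a $\chi^2_m$ variable, whose logarithm has density $O(\sqrt m)$. So it lies within $P\cdot\mathrm{tol}$ of $h/4$ with probability at most $P\cdot\mathrm{tol}$.
- *A test.* The function $\ell''$ is 1-Lipschitz, and the coefficients $\ell''+\beta$ of $V$ are at least $\beta$. So the two versions of $V$, and of $g$, differ by at most $P\cdot\mathrm{tol}$. The matrices $U,V,V^{-1}$ have norm at most $P$. After $m+1$ solves, the two values of $Q$ therefore differ by at most $P^m\,\mathrm{tol}$. The acceptance probability given $Q$ is $16^m$-Lipschitz in $Q$.
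- *An update.* The two values of $\hat v$ differ by at most $P\cdot\mathrm{tol}$, while $\nu_t$ is spherical with standard deviation at least $1/P$. So the sums $\hat v+\nu_t$ can be coupled to coincide, except with probability $P\cdot\mathrm{tol}$.

There are at most $P$ such events. Their total probability is at most $2^{-m}$ for large $C'$, which proves the coupling claim.

The algorithm performs $O(m(J+rT))$ solves, so it makes $\tilde O(\sqrt{\kappa/p})$ passes. It stores the $Jm$ sketch vectors and $O(1)$ other vectors. Whenever a record is read, its rescaling is recomputed from the sketch in time $O(Jmd)$. ∎

### F Proof of Theorem 3

By Lemma E.1, it remains to analyze the ideal algorithm.

**Step 1: Privacy.** If $n<n_0$, the output is constant. Otherwise $h\le\beta/2$. Consider zero-neighbors.

In step 2 of the algorithm, the first matrix changes by a factor of at most $1+B^2/n$. By Lemma 4.2, the two decisions are $(mh,0)$-close.

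Next apply Lemma 4.1 to the sketch. For each sketch in $\mathcal U$, apply Lemma 4.3 to the at most $rT$ attempts. Each $w_t$ is a post-processing of the outputs of earlier attempts. By composition, the final outputs are $(\varepsilon',\delta')$-close, where
$$\varepsilon'\le mh\Big(1+J+\frac{9rT}\beta\Big)+\frac{13\varepsilon}{C_2}\sum_{t<T}\Big(\frac1T+2^{t-T}\Big)\le\frac{C\varepsilon}{C_3}+\frac{26\varepsilon}{C_2}\le\frac\varepsilon2,$$
$$\delta'\le2Je^{-m/64}+4rT\,2^{-m/2}.$$
Two zero-neighbor steps show that the ideal algorithm is $(\varepsilon,3\delta')$-DP. Passing to the implemented algorithm adds at most $(1+e^\varepsilon)\cdot4\cdot2^{-m/2}$ to the second parameter. The total is at most $\delta$ for large $C_1$.

**Step 2: The data are not modified.** Assume (R1)–(R3). Step 1 of the algorithm removes no record, since $\|x_i\|^2\le LB^2$. In step 2 the largest generalized eigenvalue is at most $3/24=1/8$. All leverages are at most $2B^2/n=h/8$.

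By Lemmas 4.1 and 4.2, step 2 accepts and no record is flagged, except with probability $\zeta/10$. In that case $A\preceq3n\Sigma$, because $\lambda I\preceq(\gamma/8)n\Sigma$.

By the chi-square tail bound, except with a further probability $\zeta/10$, all draws satisfy
$$\|b\|_{\Sigma^{-1}}\le2s_t\sqrt{3n(d+r)},\qquad\|\nu_t\|_\Sigma\le2/n.\tag{3}$$

**Step 3: One stage.** Let $E_t=\|w_t-w^*\|_\Sigma$. For a suitable constant $C$, define
$$e_t=\frac Cp\Big(\rho+s_t\sqrt{\frac{d+r}n}\Big).$$
Since $d+r\le2B^2m$ and $n\ge n_0$, we have $s_t\sqrt{(d+r)/n}\le6pC_2/C_3$. Together with $\rho\le cp$, this gives $e_t\le c_0/32$ when $c$ is small and $C_3$ is large.

We show by induction that $E_t\le c_0\theta_t/8$. For $t=0$ this follows from $\|w^*\|_\Sigma\le R\sigma$.

Let $v^*=(w^*-w_t)/\theta_t$ and $\mathcal B=\{v:\|v-v^*\|_\Sigma\le c_0\}$. The argument of the $i$-th loss in $F_t(v)$ equals
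$$x_i^\top(v-v^*)+(x_i^\top w^*-y_i)/\theta_t.$$
Since $\theta_t\ge2\sigma$, it lies in $[-1,1]$ for every record counted in (R2) with $u=v-v^*$. Hence
$$\nabla^2F_t(v)\succeq\gamma n\Sigma\succeq8\beta A\qquad\text{for all }v\in\mathcal B.\tag{4}$$

The ridge term satisfies $\lambda\|v^*\|_{\Sigma^{-1}}\le(\gamma n/8)\|v^*\|_\Sigma$. Combining this with (R3) and (3),
$$D:=\frac{\|\nabla F_t(v^*)-b\|_{\Sigma^{-1}}}{\gamma n}\le\frac{E_t}{8\theta_t}+\frac{e_t}2\le\frac{c_0}{16}.$$
For any $u$ with $\|u\|_\Sigma=1$, consider the function $s\mapsto\langle\nabla F_t(v^*+su)-b,u\rangle$. It is nondecreasing, it is at least $-\gamma nD$ at $0$, and by (4) its derivative is at least $\gamma n$ on $[0,c_0]$. So it is positive for all $s>D$. This proves $\|\hat v-v^*\|_\Sigma\le D$.

In particular $\hat v\in\mathcal B$, so by (4) the largest generalized eigenvalue in the test is at most $1/9$. Each attempt satisfying (3) therefore succeeds with probability at least $1/3$. After a success,
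$$E_{t+1}\le\theta_t(D+2/n)\le E_t/8+\theta_te_t.\tag{5}$$
The right side is at most $c_0\theta_t/16\le c_0\theta_{t+1}/8$, which completes the induction. The event that some stage has no success adds at most $T(2/3)^r\le\zeta/10$ to the failure probability.

**Step 4: End-to-end error.** Put $j=T-t$. The definitions give $\theta_t\le2^{j+1}\sigma$ and $s_t\le2^jC_2r\sqrt{hm}/\varepsilon$. Unrolling (5),
$$E_T\le8^{-T}R\sigma+\frac{C\sigma}p\sum_{j\ge1}8^{-j}2^j\Big(\rho+2^j\,\frac{rB\sqrt{m(d+r)}}{\varepsilon n}\Big).$$
The first term is at most $\sigma/n$, and the series converges. This is the claimed bound.

Including Lemmas D.1 and E.1, the total failure probability is at most $0.9\zeta$. ∎

### G Proof of Corollary 3.1

Let $n_1=\lceil CB^2m\rceil\le n$. For $0\le j\le J$, form and invert
$$M_j=2^{J-j}\lambda I+\frac n{n_1}\sum_{i\le n_1}x_ix_i^\top.$$
Since $n_1=\tilde O(d)$, this takes time $\tilde O(d^\omega)$.

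For each subproblem $\min_v\Phi(v)$, first run $\tilde O(1/p)$ steps of $v\leftarrow v-\frac18M_j^{-1}\nabla\Phi(v)$ from $0$. Use the current $j$ in Algorithm 2, and $j=J$ afterwards. Keep the result if
$$\|\nabla\Phi(v)\|\le c\,(p/\kappa)\,\mathrm{tol}\cdot\|\nabla\Phi(0)\|.$$
Otherwise use Nesterov's method as before. Whenever the solver parameters of Appendix E are valid, this check certifies relative error $\mathrm{tol}$. So the coupling of Lemma E.1 still holds, and privacy and accuracy are unchanged.

It remains to show that the fallback is not used on the good event of Appendix F. Apply the proof of (R1) to the first $n_1$ covariates. Except with probability $\zeta/10$, it gives
$$M_j/4\preceq A_j\preceq4M_j,\qquad n\Sigma/2\preceq M_J\preceq3n\Sigma,$$
where $A_J=A$. Each test matrix $V$ in step 4 then satisfies $(\beta/4)M_J\preceq V\preceq8M_J$. So for every linear system, the error in the $M_j$-norm contracts by a factor $1-\Omega(p)$ per step.

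For the Huber problems, $\nabla^2F_t\preceq4M_J$ everywhere, so $\|v-\hat v\|_{M_J}$ never increases. Appendix F gives $\|v^*\|_\Sigma\le c_0/8$ and $\|\hat v-v^*\|_\Sigma\le c_0/16$. Every iterate therefore satisfies
$$\|v-v^*\|_\Sigma\le\sqrt6\cdot\frac{3c_0}{16}+\frac{c_0}{16}<c_0.$$
So the iterates stay in $\mathcal B$, where (4) gives $\nabla^2F_t\succeq(\gamma/3)M_J$. The error again contracts by a factor $1-\Omega(p)$ per step.

Converting between norms costs only factors polynomial in $n\kappa$, so $O(m\log(n\kappa)/p)$ steps suffice to pass the check. Each step takes one pass and time $\tilde O(nd+d^2)=\tilde O(nd)$. ∎

## References

- [ABCS26] Adil, Błasiok, Chen, Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- [ABMT25] Anderson, Bakshi, Majid, Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321.
- [BBDS12] Blocki, Blum, Datta, Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
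- [BHH+24] Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo, Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT 2024.
- [BHS23] Brown, Hopkins, Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [CLM+15] Cohen, Lee, Musco, Musco, Peng, Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- [CMS11] Chaudhuri, Monteleoni, Sarwate. Differentially private empirical risk minimization. JMLR 2011.
- [CWZ21] Cai, Wang, Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. Ann. Statist. 2021.
- [CYZZ26] Chang, Yang, Zha, Zhou. Adapting to noise tails in private linear regression. arXiv:2603.07505.
- [DL09] Dwork, Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
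- [dNS21] d'Orsi, Novikov, Steurer. Consistent regression when oblivious outliers overwhelm. ICML 2021.
- [INS+19] Iyengar, Near, Song, Thakkar, Thakurta, Wang. Towards practical differentially private convex optimization. IEEE S&P 2019.
- [KLM+14] Kapralov, Lee, Musco, Musco, Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
- [KLSU19] Kamath, Li, Singhal, Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KM15] Koltchinskii, Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN 2015.
- [KR05] Klein, Rio. Concentration around the mean for maxima of empirical processes. Ann. Probab. 2005.
- [KST12] Kifer, Smith, Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT 2012.
- [LJK+23] Liu, Jain, Kong, Oh, Suggala. Near optimal private and robust linear regression. arXiv:2301.13273.
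- [LKO22] Liu, Kong, Oh. Differential privacy and robust statistics in high dimensions. COLT 2022.
- [LMP13] Li, Miller, Peng. Iterative row sampling. FOCS 2013.
- [LT19] Liu, Talwar. Private selection from private candidates. STOC 2019.
- [ML25] Marchis, Loh. On the benefits of accelerated optimization in robust and private estimation. arXiv:2506.03044.
- [Nes04] Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [SBRJ19] Suggala, Bhatia, Ravikumar, Jain. Adaptive hard thresholding for near-optimal consistent robust regression. COLT 2019.
- [SS11] Spielman, Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 2011.
- [TJSO14] Tsakonas, Jaldén, Sidiropoulos, Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. IEEE Signal Process. Lett. 2014.
- [Tro12] Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 2012.
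- [VTJ22] Varshney, Thakurta, Jain. (Nearly) optimal private linear regression via adaptive clipping. COLT 2022.
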